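# Relaxation and smoothness in greedy approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temlyakov proved that two relaxed greedy algorithms, the dual algorithm GAWR and the X-greedy algorithm XGAR, converge in every uniformly smooth Banach space when the relaxation parameters tend to zero and have infinite sum. We show that the two algorithms need very different amounts of smoothness. We characterize the spaces in which the GAWR converges for all weakness parameters, dictionaries and elements. Up to renorming, these are exactly the superreflexive spaces. We also characterize the separable spaces in which the XGAR converges uniformly over enlargements of the dictionary. Every separable space becomes one of these after an arbitrarily small change of norm. The two criteria, and uniform smoothness itself, require the same operators of rank at most two to tend to zero in three different topologies.

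## 1. Introduction

Throughout, $X$ is a real Banach space with unit sphere $S_X$. A *dictionary* is a symmetric subset $\mathcal D$ of the unit ball with dense linear span. For $F\in X^*$ put $\|F\|_{\mathcal D}:=\sup_{g\in\mathcal D}F(g)$. For $x\ne0$, let $F_x$ be a norming functional, so that $\|F_x\|=1$ and $F_x(x)=\|x\|$. The space is *smooth* if $F_x$ is always unique. In that case $x\mapsto F_x(y)$ is continuous on $X\setminus\{0\}$ for every $y$.

We call a sequence $\mathbf r=\{r_m\}$ *admissible* if
$$r_m\in[0,1),\qquad r_m\to0,\qquad \sum_m r_m=\infty .$$
The following algorithms come from [T1]. Each starts from $G_0=0$ and has residuals $f_m:=f-G_m$. We write
$$z_m:=f-(1-r_m)G_{m-1}=(1-r_m)f_{m-1}+r_mf .$$

**Greedy Algorithm with Weakness and Relaxation (GAWR$(t,\mathbf r)$).** Here $t\in(0,1]$. Step $m$ is as follows.

1) Select $\varphi_m\in\mathcal D$ with $F_{f_{m-1}}(\varphi_m)\ge t\|F_{f_{m-1}}\|_{\mathcal D}$.

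2) Let $\lambda_m$ minimize $\|z_m-\lambda\varphi_m\|$ over $\lambda\ge0$.

3) Set $f_m:=z_m-\lambda_m\varphi_m$. If $f_m=0$, stop.

**X-Greedy Algorithm with Relaxation (XGAR$(\mathbf r)$).** The residual $f_m$ is an element of least norm among $z_m-\lambda g$, where $g\in\mathcal D$ and $\lambda\ge0$.

**X-Greedy Algorithm with Free Relaxation (XGAFR).** The residual $f_m$ is an element of least norm among $f-(1-w)G_{m-1}-\lambda g$, where $g\in\mathcal D$, $\lambda\ge0$ and $w\in\mathbb R$.

As in [T1], we consider realizations in which the required choices exist. An algorithm *converges* for $f$ and $\mathcal D$ if every realization stops or satisfies $f_m\to0$.

By Theorem 1.1 of [T1], the GAWR$(t,\mathbf r)$ and the XGAR$(\mathbf r)$ converge in every uniformly smooth space if $\mathbf r$ is admissible. There the result for the XGAR is deduced from an estimate for the GAWR. We ask whether the two algorithms really converge in the same spaces, and what each requires of the norm.

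Call a sequence of pairs $(\Phi_n,\Psi_n)$ in $X^*$ *flat* if
$$\|\Phi_n\|\le1,\qquad\|\Psi_n\|\le1,\qquad\|\Phi_n+\Psi_n\|\to2 .$$
With it we associate the operators $T_n:X\to X^*$,
$$T_nx:=\Phi_n(x)\Psi_n-\Psi_n(x)\Phi_n .$$
Uniform smoothness is equivalent to $\|T_n\|\to0$ for every flat sequence (see Section 4). We use two weaker conditions.

**(S)** For every flat sequence, $\|T_nx\|\to0$ for all $x\in X$.

**(W)** For every flat sequence, $(T_nx)(y)\to0$ for all $x,y\in X$.

**Theorem 1.1.** *Let $\mathbf r$ be admissible. The following are equivalent.*

(i) *The GAWR$(t,\mathbf r)$ converges for all $t\in(0,1]$, all dictionaries and all $f\in X$.*

(ii) *It converges for all $t\in(0,1]$ and all $f\in X$ when $\mathcal D=S_X$.*

(iii) *$X$ satisfies* (S).

In a smooth space that is not superreflexive, the failure affects every nonzero element.

**Theorem 1.2.** *For each admissible $\mathbf r$ there is $t_0>0$, depending only on $\max_m r_m$, with the following property. Let $X$ be smooth and not superreflexive, let $\mathcal D=S_X$, and let $0<t\le t_0$. Then every $f\ne0$ has a realization of the GAWR$(t,\mathbf r)$ with $\|f_m\|\ge\|f\|/1600$ for all $m$.*

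We say that an algorithm *converges stably* in $X$ if, for every $f$ and every dictionary $\mathcal D$, there are numbers $\varepsilon_m\to0$ such that $\|f_m\|\le\varepsilon_m$ for all realizations with respect to all dictionaries $\mathcal D'\supset\mathcal D$. The error bounds of [T1] survive enlargement of the dictionary in this way.

**Theorem 1.3.** *Let $\mathbf r$ be admissible. If $X$ satisfies* (W), *then the XGAR$(\mathbf r)$ and the XGAFR converge stably. Conversely, if $X$ is separable and the XGAR$(\mathbf r)$ converges stably, then $X$ satisfies* (W).

**Corollary 1.1.** *Let $\mathbf r$ be admissible.*

(a) *A Banach space has an equivalent norm in which the GAWR$(t,\mathbf r)$ converges for all $t$, $\mathcal D$ and $f$ if and only if it is superreflexive.*

(b) *The XGAR$(\mathbf r)$ and the XGAFR converge for all $\mathcal D$ and $f$ in every uniformly Gâteaux smooth space. For every $\varepsilon>0$, every separable space has a $(1+\varepsilon)$-equivalent norm in which they do so.*

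For example, part (b) applies to $L_1[0,1]$, $C[0,1]$ and $c_0$, while none of these spaces has a norm as in part (a).

Section 2 treats the GAWR and Section 3 the X-greedy algorithms. Section 4 compares (S) and (W) with the classical notions of smoothness. Earlier work is discussed in Section 5.

## 2. Convergence and divergence of the GAWR

For a flat sequence choose $x_n\in S_X$ with $\Phi_n(x_n)\to1$ and $\Psi_n(x_n)\to1$. We have
$$T_nx=\Phi_n(x)(\Psi_n-\Phi_n)+(\Phi_n-\Psi_n)(x)\,\Phi_n \tag{2.1}$$
and $(T_nx)(x_n)=(\Phi_n-\Psi_n)(x)+o(1)\|x\|$. Hence, uniformly for $\|x\|\le1$,
$$|(\Phi_n-\Psi_n)(x)|\le\|T_nx\|+o(1),\qquad |\Phi_n(x)|\,\|\Phi_n-\Psi_n\|\le2\|T_nx\|+o(1). \tag{2.2}$$
Define
$$\omega(f):=\sup\ \limsup_{n\to\infty}\|T_nf\|,$$
where the supremum is over all flat sequences. This is a seminorm with $\omega(f)\le2\|f\|$, and (S) says that it vanishes. We prove a version of Theorem 1.1 for individual elements.

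**Theorem 2.1.** *Let $\mathbf r$ be admissible and $f\in X$.*

(a) *If $\omega(f)=0$, the GAWR$(t,\mathbf r)$ converges for $f$, for all $t$ and $\mathcal D$.*

(b) *If $X$ is smooth and $\omega(f)>0$, then for $\mathcal D=S_X$ and all sufficiently small $t$ there is a realization with $\inf_m\|f_m\|>0$.*

Thus, in a smooth space, the elements for which this nonlinear algorithm always converges form a closed linear subspace that does not depend on $\mathbf r$.

By homogeneity we assume $\|f\|=1$ in this section. Since $\lambda=0$ is allowed, both the GAWR and the XGAR satisfy
$$\|f_m\|\le(1-r_m)\|f_{m-1}\|+r_m\le1. \tag{2.3}$$

**Lemma 2.1.** *Assume* (2.3), *and let $\delta>0$. Suppose that for $m>m_0$*
$$\|f_{m-1}\|\ge\delta\quad\Longrightarrow\quad\|f_m\|\le\|f_{m-1}\|-\delta r_m/2 .$$
*Then $\|f_m\|\le2\delta$ for $m\ge m_1$, where $m_1$ depends only on $\mathbf r$, $\delta$ and $m_0$.*

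*Proof.* Enlarge $m_0$ so that $r_m\le\delta$ for $m>m_0$. Choose $m_1$ with $\sum_{m_0<m\le m_1}r_m>2/\delta$. Then $\|f_k\|<\delta$ for some $k\in[m_0,m_1)$. After that, the norm can increase only from a value below $\delta$, and by at most $\delta$. $\square$

**Lemma 2.2.** *Let $\|x\|\ge\delta$ and $0<r<1$. Suppose that $\|(1-r)x+ry\|>\|x\|-\delta r/2$. Then every norming functional $\Phi$ of $(1-r)x+ry$ satisfies $\Phi(y)>\delta/2$.*

*Proof.* Use $\|(1-r)x+ry\|\le(1-r)\|x\|+r\Phi(y)$. $\square$

*Proof of Theorem 2.1(a).* Fix a realization that does not stop, and let $\delta\in(0,1)$. Choose a finite sum $f^\delta=\sum a_ig_i$, $g_i\in\mathcal D$, with $\|f-f^\delta\|\le\delta/4$. Put $A:=\sum|a_i|$.

It suffices to verify the hypothesis of Lemma 2.1. Suppose that it fails for infinitely many $m$, and consider only these $m$. By (2.3) they have $r_m>0$. Put $y_m:=f-(A/t)\varphi_m$. Let $\Phi_m$ and $\Psi_m$ be norming functionals of
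$$(1-r_m)f_{m-1}+r_mf\qquad\text{and}\qquad(1-r_m)f_{m-1}+r_my_m ,$$
respectively. Both vectors compete in step 2), so Lemma 2.2 gives
$$\Phi_m(f)>\delta/2,\qquad\Psi_m(y_m)>\delta/2 .$$
On the other hand, step 1) gives
$$F_{f_{m-1}}(y_m)\le F_{f_{m-1}}(f)-A\|F_{f_{m-1}}\|_{\mathcal D}\le\delta/4 .$$
The $y_m$ are bounded, so $\|\Psi_m-F_{f_{m-1}}\|$ stays away from zero.

The two displayed vectors differ from $f_{m-1}$ by $o(1)$, and $\|f_{m-1}\|\ge\delta$. Therefore $(\Phi_m,\Psi_m)$ and $(\Phi_m,F_{f_{m-1}})$ are flat. Since $\omega(f)=0$ and $\Phi_m(f)>\delta/2$, (2.2) shows that $\|\Phi_m-\Psi_m\|$ and $\|\Phi_m-F_{f_{m-1}}\|$ both tend to zero. This is a contradiction. $\square$

We turn to divergence. Near a sharp corner of the unit sphere the line search can be made to gain very little, while relaxation increases the residual. As $r_m$ decreases, we must move to sharper corners. Each move costs a fixed factor in norm, which relaxation then restores.

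In Lemmas 2.3–2.5, $X$ is smooth and $\mathcal D=S_X$.

**Lemma 2.3.** *Let $f_{m-1}\neq0$ and $w\ne0$. Put $\sigma:=F_w(z_m)/\|w\|$ and $v:=z_m-\sigma w$. If $F_{f_{m-1}}(v)\ge t\|v\|>0$, then $f_m=\sigma w$ is a possible outcome of step $m$.*

*Proof.* The element $\varphi_m=v/\|v\|$ satisfies 1). Since $F_w(v)=0$, we have $\|z_m-\lambda\varphi_m\|\ge|F_w(z_m)|=\|\sigma w\|$ for all $\lambda$. Equality holds at $\lambda=\|v\|$. $\square$

**Lemma 2.4.** *Let $\dim X=\infty$, $t\le1/9$, and $x,x'\in S_X$. Suppose that $f_m=sx$ with $0<s\le1$, and that $r_{m+1},\dots,r_{m+4}\le s/270$. Then four steps can lead to $f_{m+4}=s'x'$ with $s'\ge s/81$.*

*Proof.* Call $p,w\in S_X$ *linked* if $F_p(w)F_w(p)=1/2$ and both factors are positive. Both factors then lie in $[1/2,1]$.

Suppose first that $p,q\in S_X$ and $F_p(q)=F_q(p)=0$. On the arc of unit vectors $w=ap+cq$, $a,c\ge0$, we have $a=F_p(w)$ and $c=F_q(w)$. Thus
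$$F_p(w)F_w(p)+F_q(w)F_w(q)=1 .$$
The first term varies continuously from $1$ to $0$ along the arc. Hence some $w$ is linked to both $p$ and $q$.

Now take a three-dimensional subspace $Z\subset\ker F_x\cap\ker F_{x'}$. The map $e\mapsto(F_e(x),F_e(x'))$ is odd and continuous on $S_Z$. By the Borsuk–Ulam theorem it vanishes at some $e$. Applying the preceding paragraph to $(x,e)$ and $(e,x')$, we join $x$ to $x'$ by four links.

Consider one link from $p$ to $w$. Let the current residual be $\rho p$, $0<\rho\le1$, and let the relaxation parameter be $r\le\rho/10$. In the notation of Lemma 2.3,
$$\sigma\ge\frac{(1-r)\rho}{2}-r\ge\frac\rho3,\qquad F_p(v)\ge\frac{(1-r)\rho}{2}-2r\ge\frac\rho4,\qquad\|v\|\le2(\rho+r)\le2.2\rho .$$
So the step is possible for $t\le1/9$. Apply this four times. $\square$

**Lemma 2.5.** *Let $\mathbf r$ be admissible and $\theta:=1-\max_m r_m$. Suppose that there are numbers $b\in(0,1]$ and $\beta>0$, points $x_n\in S_X$, and functionals $\Psi_n$ with $\|\Psi_n\|\le1$, such that*
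$$\Psi_n(x_n)\to1,\quad\|\Psi_n-F_{x_n}\|\ge\beta,\quad b_n:=F_{x_n}(f)\to b,\quad\liminf_n\Psi_n(f)\ge b. \tag{2.4}$$
*If $b=1$, suppose also that $x_n=f$. Then there is $t_0=t_0(b,\beta,\theta)>0$ such that, for $t\le t_0$, some realization satisfies $\|f_m\|\ge b/800$ for all $m$.*

*Proof.* The flat sequence $(F_{x_n},\Psi_n)$ shows that $X^*$ is not uniformly convex. Since $X$ is smooth, it is infinite-dimensional. Put
$$\gamma:=b/3000,\qquad\eta:=\theta\gamma/4,\qquad\alpha:=\eta\beta/4,\qquad t_0:=\eta\alpha/24 .$$
If $b<1$, replace $t_0$ by $\min(t_0,(1-b)/4)$. The proof has three parts.

**I. A direction across the corner.** We discard finitely many $n$ when needed. Thus we may assume that $b_n\ge3b/4$, that $b_n\le(1+b)/2$, and that
$$\epsilon_n:=1-\Psi_n(x_n)+1/n\in(0,1].$$
Take a unit vector $e$ with $(\Psi_n-F_{x_n})(e)\ge0.9\beta$, and set $e_n:=(e-F_{x_n}(e)x_n)/2$. Then $\|e_n\|\le1$, $F_{x_n}(e_n)=0$, and $\Psi_n(e_n)\ge\beta/3$ for large $n$. Define
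$$h_n:=f-b_nx_n,\qquad y_n:=h_n+\eta e_n .$$
Both vectors lie in $\ker F_{x_n}$, with $\|h_n\|\le2$ and $\|y_n\|\le3$. By (2.4), $\liminf\Psi_n(h_n)\ge0$. Hence $\Psi_n(y_n)\ge\alpha$ for large $n$.

For $u>0$ and $w=x_n+uy_n$ we obtain
$$\|w\|\ge\max(1,\ 1-\epsilon_n+\alpha u),\qquad F_w(h_n)\ge-\eta. \tag{2.5}$$
The first inequality follows by applying $F_{x_n}$ and $\Psi_n$. For the second, note that $uF_w(y_n)=\|w\|-F_w(x_n)\ge0$ and $h_n=y_n-\eta e_n$.

**II. Two steps at a corner.** Fix $n$ and write $x,h,y$ for $x_n,h_n,y_n$. Suppose that $f_m=sx$ with $b/400\le s\le1$. Put
$$r:=r_{m+1},\qquad r':=r_{m+2},\qquad P:=(1-r)(1-r').$$
We claim that two steps can lead to $f_{m+2}=s'x$ with
$$s'\ge Ps+(1-P)b/2-\epsilon_n. \tag{2.6}$$

Let $R:=r+r'+\epsilon_n\in(0,3]$. We have
$$z_{m+1}=s_1x+rh,\qquad s_1:=(1-r)s+rb_n\in[b/400,1],$$
and so $\gamma R\le s_1/2$. For $w=x+uy$, $u\ge0$, consider the continuous function
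$$\sigma(u):=F_w(z_{m+1})/\|w\|.$$
Its value at $0$ is $s_1$. At $u^*:=7R/(\alpha s_1)$, (2.5) gives $\|w\|\ge1+6R/s_1$. Therefore
$$\sigma(u^*)\le\frac{s_1+2R}{1+6R/s_1}\le s_1-\gamma R .$$
Fix $u\in(0,u^*]$ with $\sigma:=\sigma(u)=s_1-\gamma R$, and the corresponding $w$. Then $\sigma\ge s_1/2$ and $\sigma u\le7R/\alpha$.

For the first step, the vector
$$v:=z_{m+1}-\sigma w=\gamma Rx+rh-\sigma uy$$
satisfies $F_x(v)=\gamma R$ and $\|v\|\le24R/\alpha$. By Lemma 2.3 we may take $f_{m+1}=\sigma w$. Its norm is at least $b/800$.

For the second step, write $z_{m+2}=s'x+v'$, where
$$s':=(1-r')\sigma+r'b_n,\qquad v':=(1-r')\sigma uy+r'h .$$
Then $F_x(v')=0$ and $\|v'\|\le24R/\alpha$. Apply $F_w$ to the identity $z_{m+1}=s_1w-s_1uy+rh$. With (2.5) this gives
$$s_1uF_w(y)=\gamma R\|w\|+rF_w(h)\ge\gamma R-\eta r .$$
The number $\kappa:=(1-r')\sigma/s_1$ lies in $[\theta/2,1]$. Hence
$$F_w(v')\ge\kappa(\gamma R-\eta r)-\eta r'\ge\theta\gamma R/2-\eta R=\eta R .$$
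By Lemma 2.3 we may take $f_{m+2}=s'x$.

Finally, $s'\ge Ps+(1-P)b_n-\gamma R$. Since $r+r'\le2(1-P)$ and $b_n-2\gamma\ge b/2$, this proves (2.6).

**III. The realization.** Let $m_0=0$ if $b=1$, and $m_0=1$ otherwise. Divide the integers greater than $m_0$ into consecutive blocks $I_1,J_1,I_2,J_2,\dots$ with
$$|J_j|=4,\qquad|I_j|\ \text{even},\qquad\prod_{m\in I_j}(1-r_m)\le1/4 .$$
Take $I_1$ so long that $r_m\le b/1100$ after it. Choose $n_j$ with $|I_j|\,\epsilon_{n_j}\le b/2000$.

We arrange that the residual entering $I_j$ is $sx_{n_j}$ with $s\ge b/324$. For $j=1$ and $b=1$ this already holds. For $j=1$ and $b<1$, apply Lemma 2.3 at the first step with $w=x_{n_1}$. Here $z_1=f$, $v=h_{n_1}$, and $F_f(v)\ge(1-b)/2$. So we may take $f_1=b_{n_1}x_{n_1}$.

On $I_j$ repeat part II. Let $\Pi$ be the product of the factors $1-r_m$ used so far in this block. By (2.6) and induction, the coefficient of $x_{n_j}$ after each pair of steps is at least
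$$\Pi\,\frac b{324}+(1-\Pi)\frac b2-\frac b{2000}.$$
This is always at least $b/400$, so part II remains applicable. At the end of $I_j$ it is at least $b/4$. On $J_j$ use Lemma 2.4 to reach $s'x_{n_{j+1}}$ with $s'\ge b/324$. This completes the induction, and all residuals have norm at least $b/800$. $\square$

We use the Bishop–Phelps–Bollobás theorem [B] in the following form. If $X$ is smooth, $\|\Phi_n\|\le1$, $x_n'\in S_X$ and $\Phi_n(x_n')\to1$, then there are $x_n\in S_X$ with $\|x_n-x_n'\|\to0$ and $\|F_{x_n}-\Phi_n\|\to0$. For a flat sequence it yields $x_n\in S_X$ with
$$\|F_{x_n}-\Phi_n\|\to0,\qquad\Psi_n(x_n)\to1. \tag{2.7}$$

*Proof of Theorem 2.1(b).* Take a flat sequence with $\|T_nf\|\ge c>0$. By (2.1), $\|\Phi_n-\Psi_n\|\ge c/2$. Along a subsequence, $\Phi_n(f)\to p$ and $\Psi_n(f)\to q$, where $|p|+|q|\ge c$. Interchanging the functionals or changing both signs if necessary, we have $q\ge|p|$ and $q>0$.

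Replace $\Phi_n$ by $(\Phi_n+3\Psi_n)/4$. The sequence remains flat, $\|\Phi_n-\Psi_n\|\ge c/8$, and $\Phi_n(f)\to b\in(0,q]$.

If $b<1$, then (2.7) gives (2.4) with $\beta=c/16$ for large $n$. If $b=1$, take $x_n=f$ and use as $\Psi_n$ whichever of the two functionals is farther from $F_f$. In both cases Lemma 2.5 applies. $\square$

*Proof of Theorem 1.1.* Theorem 2.1(a) gives (iii)$\Rightarrow$(i), and (i)$\Rightarrow$(ii) is trivial.

Assume (ii). If some $f\in S_X$ had a norming functional $\Psi\ne F_f$, we could choose $\varphi\in S_X$ with $F_f(\varphi)>0>\Psi(\varphi)$. For $t\le F_f(\varphi)$, selecting $\varphi$ at every step would give $f_m=f$ for all $m$. Thus $X$ is smooth, and Theorem 2.1(b) gives (iii). $\square$

We next need two results of James [J1], [J2]. A space is superreflexive if and only if its dual is. The unit ball of a space that is not superreflexive contains sequences $\phi_n,\psi_n$ with $\|\phi_n\pm\psi_n\|\to2$.

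**Lemma 2.6.** *If $X$ is not superreflexive and $\|f\|=1$, there is a flat sequence with*
$$\Phi_n(f)=\Psi_n(f)=1/2,\qquad\liminf_n\|\Phi_n-\Psi_n\|\ge1 .$$
*In particular, $\omega(f)\ge1/2$.*

*Proof.* The hyperplane $Y:=\{\phi\in X^*:\phi(f)=0\}$ is not superreflexive. The set
$$C:=\{\phi\in Y:\ \|\tfrac12F_f+\phi\|\le1,\ \|\tfrac12F_f-\phi\|\le1\}$$
is the unit ball of a norm $|\cdot|$ on $Y$ with $\|\phi\|\le|\phi|\le2\|\phi\|$. Choose $\phi_n,\psi_n\in C$ with $|\phi_n\pm\psi_n|\to2$.

The midpoints $(\phi_n+\psi_n)/2$ approach the boundary of $C$. After changing the signs of both $\phi_n$ and $\psi_n$ where necessary, we get $\|\frac12F_f+\frac12(\phi_n+\psi_n)\|\to1$. Take $\Phi_n:=\frac12F_f+\phi_n$ and $\Psi_n:=\frac12F_f+\psi_n$. $\square$

*Proof of Theorem 1.2.* Lemma 2.6 and (2.7) give (2.4) with $b=\beta=1/2$. Apply Lemma 2.5. $\square$

## 3. Convergence of the XGAR and the XGAFR

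An X-greedy step is at least as good as a step along any fixed dictionary element. For a given accuracy, we therefore need to control the norm in only finitely many directions.

**Lemma 3.1.** *Let $X$ satisfy* (W). *Let $\mathcal D$ be a dictionary, $\|f\|=1$ and $\delta\in(0,1)$. There is $r_*\in(0,1)$ such that, whenever $\delta\le\|x\|\le1$ and $0\le r\le r_*$,*
$$\inf_{g\in\mathcal D,\ \lambda\ge0}\|(1-r)x+rf-\lambda g\|\le\|x\|-\delta r/2 .$$

*Proof.* Choose $f^\delta=\sum_{i=1}^ka_ig_i$, $g_i\in\mathcal D$, with $\|f-f^\delta\|\le\delta/4$. Put $A:=\sum|a_i|$. Suppose that the inequality fails for $x=x_n$ and $r=u_n\to0$. Necessarily $u_n>0$.

Let $\Phi_n$ be a norming functional of $(1-u_n)x_n+u_nf$. By Lemma 2.2, $\Phi_n(f^\delta)>\delta/4$. Along a subsequence, one fixed element $g$ among the $g_i$ satisfies
$$|\Phi_n(g)|\ge\Phi_n(f^\delta)/A>\delta/(4A).$$
Put $\mu_n:=\Phi_n(f^\delta)/\Phi_n(g)$, so that $|\mu_n|\le A$. Let $\Psi_n$ be a norming functional of $(1-u_n)x_n+u_n(f-\mu_ng)$. Since $\mathcal D$ is symmetric, Lemma 2.2 gives $\Psi_n(f^\delta-\mu_ng)>\delta/4$.

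Both normed vectors differ from $x_n$ by $o(1)$, so $(\Phi_n,\Psi_n)$ is flat. However,
$$|(T_ng)(f^\delta)|=|\Phi_n(g)|\,\Psi_n(f^\delta-\mu_ng)>\delta^2/(16A),$$
which contradicts (W). $\square$

*Proof of Theorem 1.3.* **I. Sufficiency.** Let $\|f\|=1$, and take $r_*$ from Lemma 3.1. The same $r_*$ serves for every $\mathcal D'\supset\mathcal D$.

For the XGAR, choose $m_0$ with $r_m\le r_*$ for $m>m_0$, and apply Lemma 2.1. For the XGAFR, the residual norms are nonincreasing. The choice $w=r_*$ shows that they decrease by at least $\delta r_*/2$ while they are at least $\delta$. In both cases the bounds are independent of $\mathcal D'$ and of the realization.

**II. Necessity.** Let $X$ be separable and fail (W). For a flat sequence put $\pi_n:=(\Phi_n,\Psi_n):X\to\mathbb R^2$. The number $(T_nx)(y)$ is the determinant of $\pi_nx$ and $\pi_ny$. So for some flat sequence, the restrictions of $\pi_n$ to some plane converge to an isomorphism. Hence there are $p,q\in X$ and $x_n\in S_X$ with
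$$\pi_np\to(1,0),\qquad\pi_nq\to(0,1),\qquad\pi_nx_n\to(1,1).$$

Choose a sequence $y_j\to0$ with dense span, $y_0=0$ and $\|y_j\|\le1/5$. The set $K:=\{q-p+y_j:j\ge0\}$ is compact and has dense span. For large $n$ and all $c\in K$,
$$-5/4\le\Phi_n(c)\le-3/4,\qquad 3/4\le\Psi_n(c)\le5/4. \tag{3.1}$$
Put $f:=4q$ and $v_n:=f-x_n$, so that $\pi_nv_n\to(-1,3)$. Define
$$\mathcal D:=\{\pm c/\|c\|:c\in K\},\qquad\mathcal D_n:=\mathcal D\cup\{\pm v_n/\|v_n\|\}.$$
These dictionaries are compact subsets of $S_X$, so realizations exist. Let $f_m^n$ be the residuals of any realization of the XGAR$(\mathbf r)$ for $\mathcal D_n$.

We prove by induction that $\|f_m^n-x_n\|\to0$ as $n\to\infty$, for each fixed $m\ge1$. At step $m$,
$$z_m=x_n+rv_n+o(1),$$
where $r=1$ if $m=1$, and $r=r_m$ otherwise. Since the direction $v_n$ is available, $\|f_m^n\|\le1+o(1)$. Both coordinates of $\pi_nf_m^n$ obey the same upper bound. It suffices to consider two kinds of subsequences.

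If the direction $v_n$ is selected, then $f_m^n=x_n+\mu_nv_n+o(1)$ with bounded $\mu_n$. Thus $\max(1-\mu_n,1+3\mu_n)\le1+o(1)$, and $\mu_n\to0$.

If a direction $c_n\in K$ is selected, then $f_m^n=x_n+rv_n+\mu_nc_n+o(1)$ with bounded $\mu_n$. The two coordinate bounds and (3.1) give
$$-\tfrac43r-o(1)\le\mu_n\le-\tfrac{12}5r+o(1).$$
This forces $r=0$ and $\mu_n\to0$.

The induction is complete. Therefore $\sup_n\|f_m^n\|\ge1$ for every $m$, and the XGAR$(\mathbf r)$ does not converge stably. $\square$

*Proof of Corollary 1.1.* Necessity in (a) follows from Theorem 1.1 and Lemma 2.6. Conversely, a superreflexive space has an equivalent uniformly smooth norm by Enflo's theorem [E] and duality, and the convergence theorem of [T1] applies.

By Šmulian's criterion [DGZ, Section II.6], $X$ is uniformly Gâteaux smooth if and only if $\Phi_n-\Psi_n\to0$ weak\* for every flat sequence. By (2.1) this implies (W), so Theorem 1.3 applies.

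For separable $X$ we recall the standard renorming. Let $\{x_k\}_{k\ge1}$ be dense in $S_X$, and set
$$\|F\|_\varepsilon^2:=\|F\|^2+\varepsilon\sum_k2^{-k}F(x_k)^2 .$$
This norm is weak\* lower semicontinuous, so it is dual to a $(1+\varepsilon)$-equivalent norm on $X$. Šmulian's criterion holds for it because
$$2\|\Phi\|_\varepsilon^2+2\|\Psi\|_\varepsilon^2-\|\Phi+\Psi\|_\varepsilon^2\ge\varepsilon\sum_k2^{-k}(\Phi-\Psi)(x_k)^2.\qquad\square$$

## 4. Some remarks

By (2.1) and (2.2), a flat sequence satisfies $\|T_n\|\to0$ exactly when $\|\Phi_n-\Psi_n\|\to0$. Requiring this of all flat sequences is uniform convexity of $X^*$, that is, uniform smoothness of $X$. The same relations give the first three implications in
$$\text{uniformly smooth}\Rightarrow(\mathrm S)\Rightarrow\text{uniformly Gâteaux smooth}\Rightarrow(\mathrm W)\Rightarrow\text{smooth}.$$
For the last, apply (W) to the constant sequence formed by two norming functionals of one point.

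The second implication is strict, by Lemma 2.6 and the above renorming of $\ell_1$. The first and third are also strict, so neither of our criteria can be replaced by its classical neighbor.

**Proposition 4.1.** *The space $\ell_2$ has an equivalent norm that satisfies* (S) *and is not uniformly smooth. It has another that satisfies* (W) *and is not uniformly Gâteaux smooth.*

*Proof.* Let $|\cdot|$ be the Euclidean norm and $e_0,e_1,\dots$ the standard basis. For $n\ge1$, take $(i_n,j_n)=(2n,2n+1)$ in the first example and $(i_n,j_n)=(0,n)$ in the second. Let $P_n$ divide coordinate $i_n$ by $n$, and let $Q_n$ divide coordinate $j_n$ by $n$. Both fix the other coordinates. Define the dual norm by
$$\|F\|:=\sup_nN_n(F),\qquad N_n(F):=|P_nF|+|Q_nF|+2|F(e_{i_n}+e_{j_n})| .$$
It is equivalent to $|\cdot|$.

Given a flat sequence $(\Phi_k,\Psi_k)$, choose $n_k$ with $N_{n_k}(\Phi_k+\Psi_k)\to2$. The defect in the triangle inequality then tends to zero for each summand of $N_{n_k}$. For bounded sequences in $\ell_2$, the relation $|a|+|c|-|a+c|\to0$ implies
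$$\|a\otimes c-c\otimes a\|_{HS}^2=2\big(|a|^2|c|^2-\langle a,c\rangle^2\big)\to0 .$$
Hence $P_{n_k}T_kP_{n_k}$ and $Q_{n_k}T_kQ_{n_k}$ tend to zero in the Hilbert–Schmidt norm.

Along any subsequence with bounded $n_k$, it follows that $\|T_k\|\to0$. Along any subsequence with $n_k\to\infty$, it follows that
$$T_k=c_k(e_i\otimes e_j-e_j\otimes e_i)+o(1),\qquad(i,j)=(i_{n_k},j_{n_k}),$$
with bounded $c_k$. Indeed, every other matrix entry is unchanged by at least one of the two operations. This proves (S) in the first example and (W) in the second.

Now put $\Phi_n:=2e_{i_n}+e_{j_n}$ and $\Psi_n:=e_{i_n}+2e_{j_n}$. For both vectors $N_n$ tends to $9$, while $N_l\le2\sqrt5+4<9$ for $l\ne n$. Also $N_n(\Phi_n+\Psi_n)\ge18$. After normalization they form a flat sequence with differences $(e_{i_n}-e_{j_n})/9+o(1)$. These differences do not tend to zero in norm, and in the second example they do not tend to zero weak\*. $\square$

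We record the limits of the converse statements.

- The divergence results for the GAWR require a small weakness parameter. They do not identify the spaces in which it converges for $t=1$ alone.
- The full sphere is only a convenient dictionary. The divergent realization remains valid for any dictionary containing the countably many elements it selects.
- We have proved (W) necessary only for stable convergence of the XGAR. We do not know whether ordinary convergence of the XGAR for all $f$ and $\mathcal D$, or stable convergence of the XGAFR, implies (W).

## 5. Discussion

Prescribed relaxation combined with a line search was analyzed in Hilbert spaces by Barron, Cohen, Dahmen and DeVore [BCDD]. The Banach space algorithms and their convergence in uniformly smooth spaces are due to Temlyakov [T1]. Our comparison step $\lambda=r_mA/t$ is taken from Lemma 2.2 of that paper, and our Lemma 2.1 is a variant of its convergence argument. The recent survey [T2] also states convergence of the GAWR, the XGAR and the XGAFR under uniform smoothness.

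The obstruction caused by an actual corner of the unit ball is classical; see Donahue, Gurvits, Darken and Sontag [DGDS]. The nonsmooth case of Theorem 1.1 is an instance of it. In a smooth space a divergent realization has to use approximate corners, which is the purpose of Lemmas 2.4 and 2.5. The use of the Borsuk–Ulam theorem to find an orthogonal vector goes back to Krein, Krasnosel'skii and Milman.

The closest earlier work beyond uniform smoothness that we know is that of Dilworth, Kutzarova and Temlyakov [DKT]. It shows that every separable reflexive space has an equivalent norm in which the Weak Chebyshev Greedy Algorithm converges. Corollary 1.1 places the two relaxed algorithms on opposite sides of this result. For the XGAR, reflexivity can be dropped. For the GAWR with all weakness parameters, it must be strengthened to superreflexivity, even though no rate and no uniformity of convergence is required.

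Finally, the formula $z_m=(1-r_m)f_{m-1}+r_mf$ and the admissibility conditions have the form of Halpern's fixed point iteration [H]. Uniform Gâteaux smoothness is a familiar assumption in that theory [ST]. Those results concern nonexpansive maps and are not used here.

## References

[BCDD] A. Barron, A. Cohen, W. Dahmen and R. DeVore, *Approximation and learning by greedy algorithms*, Ann. Statist. 36 (2008), 64–94.

[B] B. Bollobás, *An extension to the theorem of Bishop and Phelps*, Bull. London Math. Soc. 2 (1970), 181–182.

[DGZ] R. Deville, G. Godefroy and V. Zizler, *Smoothness and Renormings in Banach Spaces*, Longman, 1993.

[DKT] S. Dilworth, D. Kutzarova and V. Temlyakov, *Convergence of some greedy algorithms in Banach spaces*, J. Fourier Anal. Appl. 8 (2002), 489–505.

[DGDS] M. Donahue, L. Gurvits, C. Darken and E. Sontag, *Rates of convex approximation in non-Hilbert spaces*, Constr. Approx. 13 (1997), 187–220.

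[E] P. Enflo, *Banach spaces which can be given an equivalent uniformly convex norm*, Israel J. Math. 13 (1972), 281–288.

[H] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc. 73 (1967), 957–961.

[J1] R. C. James, *Uniformly non-square Banach spaces*, Ann. of Math. 80 (1964), 542–550.

[J2] R. C. James, *Super-reflexive Banach spaces*, Canad. J. Math. 24 (1972), 896–904.

[ST] N. Shioji and W. Takahashi, *Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces*, Proc. Amer. Math. Soc. 125 (1997), 3641–3645.

[T1] V. Temlyakov, *Relaxation in greedy approximation*, Constr. Approx. 28 (2008), 1–25.

[T2] V. Temlyakov, *Brief introduction in greedy approximation*, arXiv:2502.13432.
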